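# Decision-making with heavy-tailed peak memory: The limits of escape by noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who remembers only the best outcome of each of two choices can become trapped in the worse one, and noise in its decisions can release it. We determine how much can be gained by controlling this noise in time, when the two utility distributions have regularly varying (power-law) tails with a common index $\alpha$ and a limiting ratio $1<\rho<\infty$. In the logit model of Mitsokapas and Harris, constant noise leaves the probability of a wrong choice bounded away from zero, uniformly in the noise and the time. Over all noise schedules fixed in advance, the smallest such probability at time $t$ is $(\ln t)^{1-\theta+o(1)}$, where $\theta=\rho^{1/(1+\alpha)}$. Explicit heating schedules approach this exponent and display three noise regimes. If the law of the symmetric additive noise may also be chosen freely at each step, the optimal exponent has $\theta=\rho$. For exact Pareto utilities, by contrast, a rule that compares the peaks by their ratio makes only a polynomially small fraction of wrong choices.

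## 1. Introduction

People judge past episodes largely by their most intense and their final moments [1]. Harris [2] built the first half of this "peak-end rule" into a model of repeated choice. An agent stores the largest utility obtained from each of two options and chooses between them by a logit rule with noise $T$. For identical options with power-law utilities, she argued that the agent eventually freezes into one choice at every fixed $T$. Related trapping by habit occurs with other kinds of memory [3].

Mitsokapas and Harris [4] considered unequal options, for which freezing can be costly. Their analysis uses a simplified model in which each peak is replaced by its characteristic largest value. For exponential utilities they found three noise regimes and an optimal finite noise. For Pareto utilities, their simulations suggest that the best noise drifts to infinity with the observation time. They also proposed that an outside organization might improve returns by controlling the noise. This leaves open how much such control can achieve, and whether it can rescue an agent with heavy-tailed utilities at all.

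Here we answer both questions for the real model, when the two tails are regularly varying with the same index and a finite limiting ratio greater than one. No constant noise makes the probability of a wrong choice small. A suitably increasing noise makes it vanish, but no schedule fixed in advance beats a certain power of $1/\ln t$. We find that power exactly, both for logit noise and for arbitrary symmetric additive noise.

The closest methods come from simulated annealing. Hajek [5] identified the critical constant in logarithmic cooling, and Catoni [6] found the best convergence rate over all schedules. We borrow their idea of balancing the escape rates from good and bad traps. Their theorems concern a fixed finite energy landscape and do not apply here, where the barriers are random and grow with time. The use of rare, informative events by a memory-limited decision-maker goes back to Hellman and Cover [7]. Limitations of logit schedules applied to sample means are studied in [8].

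Section 2 sets up the model and states two estimates on trapping. Section 3 analyses a family of heating schedules. Section 4 proves the matching lower bound and treats constant and multiplicative noise. Section 5 discusses open problems, and the Appendix proves the three lemmas.

## 2. Model set-up and extreme-value estimates

### 2.1. The walker and its utilities

At each step $t\ge1$ the agent moves right ($+$) or left ($-$) and receives an independent non-negative utility with distribution function $F^\pm$. Let $\hat U_t^\pm$ be the largest utility received from each choice up to time $t$, with $\hat U_0^\pm=0$. A choice *leads* if its peak is strictly larger.

Writing $\bar F^\pm=1-F^\pm$, we assume throughout that, as $x\to\infty$,

$$
\frac{\bar F^+(\xi x)}{\bar F^+(x)}\to \xi^{-\alpha}\quad(\xi>0),\qquad \frac{\bar F^-(x)}{\bar F^+(x)}\to\rho,\qquad 0<\alpha<\infty,\quad 1<\rho<\infty. \tag{1}
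$$

For example, the left utilities could be distributed as the right ones multiplied by $\rho^{1/\alpha}$. As in [4], we call the right choice *wrong*. Let $q_t$ be the probability that step $t$ is to the right, and put $R_t=\sum_{n\le t}q_n$. If the mean utilities are finite and $\mu^->\mu^+$, the expected return per step is

$$
\langle U\rangle=\mu^--(\mu^--\mu^+)R_t/t .
$$

The characteristic largest value after $m$ right steps is $a(m)=\inf\{x:\bar F^+(x)\le1/m\}$. We use two standard consequences of (1), valid as $m\to\infty$ [9]: $m\bar F^+(a(m))\to1$, and $a(m')/a(m)\to1$ whenever $m'/m\to1$.

### 2.2. Control of the noise

A *protocol* is a deterministic sequence of non-increasing functions $g_t:[0,\infty)\to[0,\frac12]$ with $g_t(0)=\frac12$. At step $t$, the choice with the smaller peak is taken with probability $g_t(|\hat U^+_{t-1}-\hat U^-_{t-1}|)$, and ties are broken fairly. This covers adding any symmetric, time-dependent noise to the difference of the peaks. A protocol may be designed with full knowledge of $F^\pm$ and of the time horizon.

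A *schedule of shape $g$* is a protocol $g_t(d)=g(d/T_t)$ with $T_t>0$, where

$$
g>0,\qquad -\ln g(z)\sim z^\beta\quad(z\to\infty),\qquad 0<\beta<\infty. \tag{2}
$$

The model of [4] has the logit shape $g(z)=1/(1+e^z)$, for which $\beta=1$, and constant $T_t$. Gaussian noise, suitably scaled, has $\beta=2$.

We construct the walk from independent variables $U_n^\pm\sim F^\pm$ and $W_n$ uniform on $(0,1)$. Step $n$ is to the right when $W_n\le P_n^+$, the current probability of that choice. The agent then receives the corresponding $U_n^\pm$. Let $\mathcal F_n$ be generated by these variables up to time $n$, and let $M_n^\pm=\max_{i\le n}U_i^\pm\ge\hat U_n^\pm$. Since $g_n$ is monotone,

$$
\begin{aligned}
M^-_{n-1}\le x\ \text{ and }\ W_n\le g_n(x)&\ \Longrightarrow\ \text{step $n$ is right},\\
M^+_{n-1}\le x\ \text{ and }\ W_n>1-g_n(x)&\ \Longrightarrow\ \text{step $n$ is left}.
\end{aligned}\tag{3}
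$$

### 2.3. Traps and escape

Fix $\epsilon\in(0,\frac12)$. Choose $\delta\in(0,\frac12)$ with $(1-\delta)^{-\alpha}<1+\epsilon$ and $\delta^{-\alpha}>\rho$. Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $F^\pm$, $\epsilon$ and a fixed shape $g$, but not on the protocol or the time.

Put $\Lambda^\pm=-\ln F^\pm$, so that $\Lambda^\pm\sim\bar F^\pm$. By (1), any sufficiently large $x_0$ satisfies, for all $x\ge x_0$ and both signs,

$$
\begin{gathered}
F^\pm(x)\ge\tfrac12,\qquad F^\mp(\delta x)\le F^\pm(x),\qquad \bar F^\mp(\delta x)\le C\Lambda^\pm(x),\\
\Lambda^\pm((1-\delta)x)\le(1+\epsilon)\Lambda^\pm(x),\qquad \tfrac{1+\rho}{2}\Lambda^+(x)\le\Lambda^-(x)\le(1+\epsilon)\rho\Lambda^+(x).
\end{gathered}\tag{4}
$$

Define the two *traps* $S_n^\pm=\{\hat U_n^\mp\le\delta\hat U_n^\pm\}$. On $S_n^+$ the next step is right with probability at least $\frac12$, so

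$$
q_{n+1}\ge\tfrac12\Pr(S_n^+). \tag{5}
$$

The trapped choice leads as soon as one peak is positive, which almost surely happens in finite time.

Intuitively, an escape needs two things. The leader must have had bad luck, so that its peak is still below some level $x$, and the noise must then bridge a gap of that size. This motivates the quantities

$$
H_n^\pm=\sup_{x\ge x_0}g_n(x)F^\pm(x)^n,\qquad h_n^\pm=(H_n^\pm)^{1-\epsilon}. \tag{6}
$$

The next two lemmas hold for every protocol, however irregular.

**Lemma 1 (escape).** *There is $r<1$ such that, for both signs and all $n\ge1$,*

$$
\Pr(S^\pm_{n-1}\setminus S_n^\pm)\le C\Big(\frac{h_n^\pm}{n}+r^n\Big),\qquad
\Pr(S^\pm_{n-1},\ \text{step $n$ is }\mp)\le C(h_n^\pm+r^n).
$$

**Lemma 2 (trapping).** *There are $\eta\in(0,1)$ and $n_0\ge2/\eta$, independent of the protocol, with the following property. If $n_0\le m\le t$ and $\sum_{n=m}^t h_n^+/n\le\eta$, then:*

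*(a) $\Pr(S_t^+)\ge c\sum_{n=m}^tH_n^-/n$;*

*(b) with probability at least $2^{-m-1}\bar F^+(a(m))$, we have $\hat U_1^+>0$ and $S_n^+$ holds for all $1\le n\le t$.*

## 3. Heterogeneous decisions under heating

### 3.1. Escape exponents

Fix a shape satisfying (2) and a constant $\kappa>0$. Write $\ell_t=\ln\ln t$, and consider any schedule that for large $t$ satisfies

$$
T_t=\kappa\,\frac{a(t/\ell_t)}{\ell_t^{1/\beta}}. \tag{7}
$$

For Pareto utilities and logit noise, this is proportional to $t^{1/\alpha}/(\ln\ln t)^{1+1/\alpha}$.

At $x=\xi a(n/\ell_n)$, with $\xi>0$ fixed, we have

$$
\frac{n\Lambda^+(x)}{\ell_n}\to\xi^{-\alpha},\qquad \frac{n\Lambda^-(x)}{\ell_n}\to\rho\xi^{-\alpha},\qquad \frac{-\ln g_n(x)}{\ell_n}\to(\xi/\kappa)^\beta. \tag{8}
$$

These functions of $\xi$ are monotone and have continuous limits, so the convergence is locally uniform. Monotonicity also excludes very small and very large $\xi$ from the supremum (6). Therefore

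$$
H_n^\pm=(\ln n)^{-b^\pm+o(1)}, \tag{9}
$$

where $b^+=\min_\xi[\xi^{-\alpha}+(\xi/\kappa)^\beta]$ and $b^-=\min_\xi[\rho\xi^{-\alpha}+(\xi/\kappa)^\beta]$. Carrying out the minimization gives

$$
b^\pm=\Big(\frac{\kappa^\pm}{\kappa}\Big)^{\frac{\alpha\beta}{\alpha+\beta}},\qquad
\kappa^+=\Big(1+\frac\alpha\beta\Big)^{\frac1\alpha+\frac1\beta}\Big(\frac\beta\alpha\Big)^{\frac1\beta},\qquad \kappa^-=\rho^{1/\alpha}\kappa^+ .
$$

In particular $b^-=\theta b^+$, where

$$
\theta=\rho^{\beta/(\alpha+\beta)}. \tag{10}
$$

For $0<b<1$, let $m_b(t)=\lceil t\,e^{-(\ln t)^b}\rceil$. On the window $m_b(t)\le n\le t$ we have $\ln n\sim\ln t$ uniformly, and the sum of $1/n$ is asymptotic to $(\ln t)^b$.

**Lemma 3 (return).** *Use the schedule (7), fix a sign, and suppose $b^\pm<b<1$. For every $A>0$, the probability that $S_n^\mp$ fails for all $n\in(m_b(t),t]$ is $O((\ln t)^{-A})$. In particular, $S_n^\mp$ almost surely occurs infinitely often.*

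### 3.2. Three regimes of heating

The thresholds $\kappa^\pm$ play the part of the two special noise values found for exponential utilities in [4].

**Theorem 1.** *Assume (1), (2) and (7).*

*(i) If $\kappa<\kappa^+$, then with positive probability the wrong choice leads at all times $t\ge1$, and $\inf_tq_t>0$.*

*(ii) If $\kappa^+<\kappa<\kappa^-$, then almost surely the better choice leads at all sufficiently large times.*

*(iii) If $\kappa>\kappa^-$, then almost surely each choice leads at infinitely many times.*

*Moreover, for every $\kappa>\kappa^+$,*

$$
q_t=(\ln t)^{-(\theta-1)b^++o(1)}. \tag{11}
$$

#### 3.2.1. Low noise

Here $b^+>1$. Choose $\epsilon$ with $(1-\epsilon)b^+>1$, so that $\sum_n h_n^+/n<\infty$ by (9). Take $m\ge n_0$ with $\sum_{n\ge m}h_n^+/n\le\eta$, and let $t\to\infty$ in Lemma 2(b). Together with (5), this proves (i).

#### 3.2.2. Intermediate noise

Here $b^+<1<b^-$. Choose $\epsilon$ with $(1-\epsilon)b^->1$. By Lemma 1 and the Borel–Cantelli lemma, the agent almost surely leaves $S^-$ only finitely often. By Lemma 3 it is in $S^-$ infinitely often. It therefore stays there eventually, which proves (ii).

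#### 3.2.3. High noise

Here $b^+<b^-<1$, so Lemma 3 applies to both traps. This proves (iii).

### 3.3. Rate of convergence

It remains to prove (11). Suppose $b^+<1$ and write $L=\ln t$.

For the upper bound, take $b\in(b^+,1)$. If $S_t^-$ fails, the agent either never visited $S^-$ in $(m_b(t),t]$ or left it during that window. Lemmas 1 and 3 give

$$
\Pr(S_t^-\text{ fails})\le O(L^{-A})+L^{\,b-(1-\epsilon)b^-+o(1)} .
$$

By Lemma 1, $q_{t+1}$ exceeds this probability by at most $L^{-(1-\epsilon)b^-+o(1)}$. Now take $A$ large, and let $b\downarrow b^+$ and $\epsilon\downarrow0$. Since $q_t$ does not depend on these parameters, $q_t\le L^{b^+-b^-+o(1)}$.

For the lower bound, take $0<b<(1-\epsilon)b^+$. The sum of $h_n^+/n$ over $m_b(t)\le n\le t$ tends to zero by (9). Lemma 2(a) and (5) then give $q_{t+1}\ge L^{b-b^-+o(1)}$. Letting $\epsilon\downarrow0$ and $b\uparrow b^+$ completes the proof of Theorem 1. ∎

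## 4. Limits on the expected returns

### 4.1. Arbitrary control of the noise

The exponent in (11) tends to $\theta-1$ as $\kappa\downarrow\kappa^+$. One might hope to do better with bursts of noise, repeated reheating, or a schedule tailored to a known deadline. Our main result shows that none of these improves the exponent.

**Theorem 2.** *Assume (1), and consider either of the following classes:*

- *all schedules of a fixed shape satisfying (2), with $\theta=\rho^{\beta/(\alpha+\beta)}$;*
- *all protocols, with $\theta=\rho$.*

*For every $\gamma>\theta-1$ there is $c>0$ such that every member of the class satisfies*

$$
q_t\ge c(\ln t)^{-\gamma}\qquad\text{for all }t\ge2 .
$$

*For every $\gamma<\theta-1$, some member satisfies $q_t\le(\ln t)^{-\gamma}$ for all large $t$. Consequently, with infima over the class,*

$$
\inf q_t=(\ln t)^{1-\theta+o(1)},\qquad \inf R_t/t=(\ln t)^{1-\theta+o(1)} .
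$$

*Proof.* We first show that noise which releases the agent from the wrong trap must also, to a comparable extent, drive it into that trap. Precisely,

$$
H_n^-\ge c\,(h_n^+)^p,\qquad p=\frac{1+\epsilon}{1-\epsilon}\,\theta>1. \tag{12}
$$

For a general protocol, (4) gives $F^-(x)\ge F^+(x)^{(1+\epsilon)\rho}$ for $x\ge x_0$. Also $g_n\ge g_n^{(1+\epsilon)\rho}$, because $g_n\le1$. Taking the supremum in (6) gives (12) with $\theta=\rho$.

For a fixed shape, put $\lambda=\rho^{1/(\alpha+\beta)}>1$, so that $\lambda^\beta=\rho\lambda^{-\alpha}=\theta$. By (1) and (2), provided $x_0$ was chosen large enough,

$$
F^-(\lambda x)\ge F^+(x)^{(1+\epsilon)\theta}\quad(x\ge x_0),\qquad g(\lambda z)\ge c\,g(z)^{(1+\epsilon)\theta}\quad(z\ge0).
$$

Hence $g_n(\lambda x)F^-(\lambda x)^n\ge c\,[g_n(x)F^+(x)^n]^{(1+\epsilon)\theta}$, with $c$ independent of $T_n$. This gives (12) again.

Now let $t\ge n_0$. If $\sum_{n=n_0}^th_n^+/n\le\eta$, then Lemma 2(b) with $m=n_0$ gives $\Pr(S_t^+)\ge c$. Otherwise, since each term is at most $1/n_0\le\eta/2$, there is $m\in(n_0,t]$ with

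$$
\frac\eta2\le\sum_{n=m}^t\frac{h_n^+}{n}\le\eta. \tag{13}
$$

Lemma 2(a), (12) and Hölder's inequality then yield

$$
\Pr(S_t^+)\ge c\sum_{n=m}^t\frac{(h_n^+)^p}{n}
\ge c\Big(\sum_{n=m}^t\frac{h_n^+}{n}\Big)^{p}\Big(\sum_{n=m}^t\frac1n\Big)^{1-p}
\ge c(\ln t)^{1-p}. \tag{14}
$$

Choose $\epsilon$ with $p-1\le\gamma$ and apply (5). The times $t\le n_0$ are covered by $q_t\ge2^{-t}$, which follows by considering the path with only right steps. This proves the lower bound.

For a fixed shape, the upper bound is (11) with $\kappa$ slightly above $\kappa^+$. For the class of all protocols, apply (11) to $g(z)=\frac12e^{-z^\beta}$ with $\beta$ large, since (10) tends to $\rho$ as $\beta\to\infty$. The assertion about $R_t$ follows by summation. ∎

As an example, take the rightward Pareto law simulated in [4], with index 2 and lower cut-off $1/4$, and let the left utilities be twice as large in distribution. Then $\rho=4$. The best logit schedules give

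$$
\langle U\rangle=1-(\ln t)^{-(2^{2/3}-1)+o(1)},\qquad 2^{2/3}-1\approx0.587 .
$$

This exponent is approached by $T_t=k\sqrt t\,(\ln\ln t)^{-3/2}$ as $k\downarrow3\sqrt3/8$. Over all protocols, the best exponent is 3.

### 4.2. Constant noise

In the setting of [4] the noise is constant, although it may be tuned to the observation time. The expected return then stays a fixed distance below $\mu^-$.

**Theorem 3.** *Assume (1) and fix a shape satisfying (2). There is $c>0$ such that $q_t\ge c$ for every $t\ge1$ and every constant noise $T>0$.*

*Proof.* Fix $\epsilon=1/4$ and choose $s\in(1,2^\beta)$. By (2), $g(2z)\le Cg(z)^s$ for all $z\ge0$. By (1), there is an integer $K\ge2$ such that $K\Lambda^+(x)\ge s\Lambda^+(x/2)$ for all $x\ge2x_0$, and also $F^+(2x_0)^{K-1}\le\frac12$.

Split the supremum defining $H^+_{Kn}$ at $2x_0$. Comparing $x$ with $x/2$ in the upper range gives

$$
H^+_{Kn}\le\max\{\tfrac12H_n^+,\ C(H_n^+)^s\}.
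$$

Thus $H^+_{Kn}\le\frac12H_n^+$ whenever $H_n^+$ is below a constant independent of $T$. The sequence $H_n^+$ is also non-increasing. Summing over blocks whose endpoints grow by the factor $K$, we obtain, for small $\zeta>0$,

$$
\sum_{n:\,H_n^+\le\zeta}\frac{h_n^+}{n}\le C\zeta^{1-\epsilon}.
$$

Fix $\zeta$ so that this is at most $\eta/4$. In any window (13), the terms with $H_n^+>\zeta$ then contribute at least $\eta/4$. The first inequality in (14) gives $\Pr(S_t^+)\ge c\,\zeta^{(1-\epsilon)(p-1)}\eta/4$. The other cases in the proof of Theorem 2 already gave a constant bound. ∎

### 4.3. Multiplicative noise

The logarithmic barrier is not forced by peak memory alone. To show this, take exact Pareto utilities, $\bar F^\pm(x)=(\sigma^\pm/x)^\alpha$ for $x\ge\sigma^\pm$, so that $\rho=(\sigma^-/\sigma^+)^\alpha>1$. Use the ratio rule of Luce [10],

$$
P^+=\frac{w^+}{w^++w^-},\qquad w^\pm=\max\{1,(\hat U^\pm/\sigma^-)^\alpha\}. \tag{15}
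$$

Apart from the floor at 1, this is the logit rule applied to $\ln\hat U^\pm$ at the constant noise $1/\alpha$. It is not a protocol in the sense of Section 2.2.

**Theorem 4.** *For these Pareto utilities, the rule (15) satisfies*

$$
R_t\le2e\,t^{\nu_0}\ln t\quad(t\ge2),\qquad \nu_0=\frac{2\sqrt\rho}{1+\rho}<1 .
$$

*Proof.* Write $w=w^++w^-$. In one step, $w^+$ increases with probability $1/(\rho w)$ and $w^-$ increases with probability $1/w$. In either case the weight is multiplied by an independent factor $\Pi$ with $\Pr(\Pi>y)=1/y$ for $y\ge1$. The successive distinct states $(w_j^+,w_j^-)$ therefore form a multiplicative random walk from $(1,1)$. Its first coordinate is the one that changes with probability $1/(1+\rho)$.

Let $\nu\in(\nu_0,1]$, $u=(1+\nu)/(1+\sqrt\rho)$ and $v=\sqrt\rho\,u$. Then $u+v=1+\nu$ and $v>1$. A state is left with probability at least $1/w$ per step. Given the $j$th state, the expected number of right steps among the first $t$ steps taken from it is therefore at most

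$$
\frac{w_j^+}{w_j}\min(t,w_j)\le w_j^+\Big(\frac t{w_j}\Big)^\nu\le t^\nu(w_j^+)^{1-u}(w_j^-)^{1-v}.
$$

Since $\mathbb E\,\Pi^{1-u}=1/u$, and likewise for $v$, each change of state multiplies the expectation of the last expression by

$$
\frac{1/u+\rho/v}{1+\rho}=\frac{1+\nu_0}{1+\nu}<1 .
$$

Summing over $j$ gives $R_t\le2t^\nu/(\nu-\nu_0)$. Take $\nu=\nu_0+1/\ln t$ if this is at most 1. Otherwise $R_t\le t<e\,t^{\nu_0}$, which also suffices. ∎

In the example of Section 4.1, this rule makes $O(t^{4/5}\ln t)$ wrong choices on average. Every protocol makes at least $t/(\ln t)^{3+o(1)}$.

## 5. Discussion

For tails satisfying (1), we have found how far the noise optimization of [4] can be taken. Constant noise fails with a probability bounded away from zero. Heating succeeds, and in the family (7) the exponent is best just above the threshold at which the wrong trap ceases to be permanent. No schedule of the same shape has a better exponent, and no protocol has an exponent above $\rho-1$.

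The mechanism is visible in (6). Once one peak is much larger than the other, additive noise responds essentially to the leader's peak alone. The choices are then distinguished by how rarely each has a long run of bad luck, and these two probabilities are powers of one another. The ratio rule stays sensitive to the smaller peak, which lets evidence accumulate from one record to the next.

Several questions remain. The results determine exponents as $t\to\infty$, and the $o(1)$ corrections may be large at any time accessible to simulation. Theorem 1 does not classify the paths at $\kappa=\kappa^\pm$, and the schedule (7) needs knowledge of the utility tail. The lower bound does not cover a controller who reacts to an individual agent's history. Unequal tail indices, more than two choices and the "end" part of the peak-end rule are also outside the present analysis.

## Appendix

### A.1. Proof of Lemma 1

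Fix a sign and write $Z=\hat U^\pm_{n-1}$. Let $0\le k<n$ and $x\ge x_0$. Suppose that $S^\pm_{n-1}$ holds and $Z\le x$. Then each utility received so far was at most $x$ if it came from choice $\pm$, and at most $\delta x$ otherwise. Whichever choice is made at a given step, this has conditional probability at most $F^\pm(x)$, by (4). Hence

$$
\Pr(S^\pm_{n-1},\,Z\le x\mid\mathcal F_k)\le F^\pm(x)^{n-1-k}. \tag{A.1}
$$

Fix $y\ge2x_0$, and put $G=S^\pm_{n-1}\cap\{Z\ge y\}$ and $K=F^\pm(y)^{-k-1}$. For $x\ge y$, the bound (A.1) is at most $KF^\pm(x)^n$. The variable $Y=n\Lambda^\pm(Z)$ therefore satisfies

$$
\Pr(G,\,Y\ge u\mid\mathcal F_k)\le Ke^{-u}\qquad(u\ge0).
$$

On $G$ we have $(1-\delta)Z\ge x_0$. Using $g_n\le g_n^{1-\epsilon}$, (6) and (4), we get

$$
g_n((1-\delta)Z)\le\big[H_n^\pm e^{n\Lambda^\pm((1-\delta)Z)}\big]^{1-\epsilon}\le h_n^\pm e^{(1-\epsilon^2)Y},\qquad n\bar F^\mp(\delta Z)\le CY .
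$$

The function $(1+u)e^{(1-\epsilon^2)u}$ is integrable against $e^{-u}$, so

$$
\mathbb E\big[\mathbf 1_G\,g_n((1-\delta)Z)\,(1+n\bar F^\mp(\delta Z))\,\big|\,\mathcal F_k\big]\le CKh_n^\pm. \tag{A.2}
$$

On $S^\pm_{n-1}$, step $n$ has direction $\mp$ with conditional probability at most $g_n((1-\delta)Z)$. Leaving the trap requires both that step and $U_n^\mp>\delta Z$. Apply (A.2) with $k=0$ and $y=2x_0$, so that $K\le2$, and bound the contribution of $Z<2x_0$ by (A.1). This proves the lemma with $r=\max_\pm F^\pm(2x_0)$. ∎

We also record a conditional version. For large $k$ we may take $y=a(k)$, and then $K$ is bounded. Thus there is a constant $C_1\ge1$ such that, for all large $k$ and all $n>k$,

$$
\Pr(S^+_{n-1}\setminus S_n^+\mid\mathcal F_k)\le C_1h_n^+/n\qquad\text{on }\{\hat U_k^+\ge a(k)\}. \tag{A.3}
$$

### A.2. Proof of Lemma 2

Set $\eta=1/(2C_1)$. Take $n_0\ge2/\eta$ so large that, from time $n_0$ on, (A.3) holds and

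$$
a(n)\ge2x_0,\qquad F^-(a(n))^n\ge c,\qquad c/n\le\bar F^+(a(n)/\delta)\le C/n .
$$

By (A.3) and a union bound, we have the following *survival estimate*. If $m\le k\le t$, the event $S_k^+$ holds and $\hat U_k^+\ge a(k)$, then the agent stays in $S^+$ until time $t$ with conditional probability at least $\frac12$.

For (b), require the first $m$ steps to be right and $U_1^+>a(m)$. This has probability at least $2^{-m}\bar F^+(a(m))$ and leaves $\hat U_m^-=0$. Now apply the survival estimate with $k=m$.

For (a), choose $x_n\in[x_0,a(n)]$ with $g_n(x_n)F^-(x_n)^n\ge cH_n^-$. To do so, take a point attaining at least half the supremum (6). If it exceeds $a(n)$, replace it by $a(n)$, which loses at most a constant factor. Define

$$
E_n=\{M^-_{n-1}\le x_n,\ \ W_n\le g_n(x_n),\ \ U_n^+>a(n)/\delta\}.
$$

By (3), $E_n$ implies $S_n^+$ and $\hat U_n^+\ge a(n)$. By independence,

$$
\Pr(E_n)\ge\frac{cH_n^-}{n},\qquad \Pr(E_n\mid\mathcal F_k)\le\frac Cn\,g_n(x_n)F^-(x_n)^{n-1-k}\quad(k<n).
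$$

If $\frac{1+\rho}2(n-1-k)\ge n$, then (4) bounds the last expression by $CH_n^+/n\le Ch_n^+/n$. The other indices satisfy $k<n<\frac{\rho+1}{\rho-1}(k+1)$, and their reciprocals have a bounded sum. Therefore

$$
\sum_{n=k+1}^t\Pr(E_n\mid\mathcal F_k)\le C\qquad(m\le k\le t).
$$

Let $\tau$ be the first $n\ge m$ at which $E_n$ occurs. Conditioning on $\mathcal F_\tau$ gives

$$
\sum_{n=m}^t\Pr(E_n)\le(1+C)\Pr(\tau\le t).
$$

The survival estimate gives $\Pr(S_t^+)\ge\frac12\Pr(\tau\le t)$, and (a) follows. ∎

### A.3. Proof of Lemma 3

We treat $b^+<b<1$. The other case follows by exchanging signs and using the first line of (3).

Write $L=\ln t$, $\ell=\ln L$ and $B=\lceil L^{A+2}\rceil$. Let $n_j=m_b(t)B^j$ for $0\le j\le J$, where $J$ is the largest index with $n_J\le t$. Then $J=L^{b+o(1)}$. Let $\xi$ be the minimizer defining $b^+$, and put $y_j=\xi a(n_j/\ell_{n_j})$.

For $1\le j\le J$, call the block $(n_{j-1},n_j]$ *good* if both of the following hold:

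1. $U_i^+\le y_j$ for every $i$ in the block.
2. For some $n\in((1-1/\ell)n_j,\,n_j]$, we have $W_n>1-g_n(y_j)$ and $U_n^->y_j/\delta$.

All the following estimates are uniform in $j$. By (8), the first condition has probability at least $L^{-\xi^{-\alpha}+o(1)}$.

In the range of the second condition, $T_n/T_{n_j}\to1$, so $g_n(y_j)=L^{-(\xi/\kappa)^\beta+o(1)}$. This range contains at least $n_j/(2\ell)$ independent trials, and $\bar F^-(y_j/\delta)$ is of order $\ell/n_j$. The second condition therefore has probability at least $L^{-(\xi/\kappa)^\beta+o(1)}$.

The two conditions involve independent variables, as do different blocks. Each block is thus good with probability at least $L^{-b^++o(1)}$, and

$$
\Pr(\text{no block is good})\le\exp\big(-L^{b-b^++o(1)}\big).
$$

Moreover,

$$
\Pr\big(M^+_{n_{j-1}}>y_j\text{ for some }j\big)\le\sum_{j=1}^Jn_{j-1}\bar F^+(y_j)=O(J\ell/B)=O(L^{-A}).
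$$

Outside these two events, some good block has $M^+_{n_j}\le y_j$. At the time $n$ supplied by its second condition, (3) forces a left step. Then $\hat U_n^->y_j/\delta$ and $\hat U_n^+\le y_j$, so $S_n^-$ holds. This proves the estimate.

Finally, $m_b(t)\to\infty$. For each fixed $k$, the probability of no visit to $S^-$ after time $k$ is therefore zero. ∎
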